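# Fair k-Centers with Random Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

The fair k-centers problem asks for a summary of a data set with a prescribed number of centers from each demographic group. Jones, Nguyễn and Nguyen gave a linear-time 3-approximation, and the factor 3 is known to be optimal when an adversary chooses the groups. Their synthetic experiments, however, draw the groups at random. This paper asks how far the factor can be improved when the metric is arbitrary and each point's group is drawn independently.

Assuming NP ≠ RP, we prove two lower bounds. With uniformly random groups and one center per group, no polynomial-time algorithm achieves a factor $3-\epsilon$ with constant probability. With a sufficiently large fixed number of equally likely groups and equal quotas, none achieves it with high probability, even if it may exceed the quotas by $o(\sqrt k)$.

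Two equally likely groups behave differently. For them we give a 2-approximation that meets the quotas exactly. With high probability, its runtime is polynomial in any fixed dimension and $2^{n^{o(1)}}$ in arbitrary metrics.

## 1. Introduction

A summary of a data set can misrepresent the people in it even when every point is close to some representative. Fair k-centers addresses this by fixing the number of representatives from each demographic group. The algorithm of (Jones et al., 2020) finds a 3-approximation in time $O(nk)$, while the problem without quotas has a 2-approximation (Gonzalez, 1985). Neither factor can be improved in polynomial time unless P = NP (Hsu & Nemhauser, 1979; Chuzhoy et al., 2005; Thejaswi, 2026).

The known hard instances for the fair problem align the groups with the geometry. Every point that would make the instance easy is placed in a group whose quota is zero or is spent elsewhere. The synthetic experiments in (Jones et al., 2020) lie at the opposite extreme. There, points join groups at random and each group receives one center. One might expect that groups which carry no information about the geometry cost nothing in the approximation factor.

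We keep this random assignment and let the metric be arbitrary. The answer then depends on the groups.

- **One center per group.** With uniformly random groups, beating 3 in polynomial time with any constant probability implies NP = RP (Theorem 5.3).
- **A fixed number of groups.** Suppose some group has probability below a small absolute constant and the quotas are proportional. Then beating 3 in polynomial time with high probability implies NP = RP, even if quotas may be exceeded by $o(\sqrt k)$ (Theorem 5.4). The order $\sqrt k$ is tight.
- **Two equally likely groups.** The factor 2 is achievable with exact quotas (Theorem 6.3). With high probability, the runtime is polynomial for metrics of bounded kissing number, which include normed spaces of fixed dimension, and is $2^{n^{o(1)}}$ in general.

Our hard metrics also have bounded kissing number. On that class, the best polynomial-time factor is therefore exactly 2 for two equally likely groups and exactly 3 for sufficiently many, assuming NP ≠ RP (Corollary 6.4).

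## 2. The Problem

Let $(S,d)$ be a metric space on $n$ points, partitioned into groups $S_1,\dots,S_m$. We are given quotas $k_1,\dots,k_m$ with sum $k\ge1$. A set $C\subseteq S$ is *fair* if $|C\cap S_f|=k_f$ for every $f$, and its *cost* is $\max_{x\in S}d(x,C)$. The instance is *feasible* if a fair set exists. We then write $r^*$ for the least cost of a fair set.

In the *random group model*, the metric is fixed first. Each point then independently receives the label $f$ with probability $\rho_f$, and $S_f$ is the set of points labeled $f$. The algorithm sees the metric, the labels and the quotas.

An algorithm *achieves factor $\alpha$* on a labeled instance if the instance is infeasible or the output is a fair set of cost at most $\alpha r^*$. It does so *with probability $p$* on a family of metrics and quotas if, for every sufficiently large member, this happens with probability at least $p$ over the labels and its own coins. "With high probability" means with probability $1-o(1)$.

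The *kissing number* of $(S,d)$ is the largest size of a set that lies in a closed ball of some radius $R$ and has all pairwise distances greater than $R$. By comparing volumes, it is at most $3^j$ in any $j$-dimensional normed space.

In a graph, $N(X)$ is the set of neighbors of $X$, and $N[X]=X\cup N(X)$. The set $X$ *dominates* the vertices of $N[X]$.

## 3. Related Works

Fair k-centers was proposed for summarization in (Kleindessner et al., 2019). It is a special case of matroid center, for which (Chen et al., 2016) gave a 3-approximation. (Jones et al., 2020) obtained that factor in linear time by shifting a prefix of Gonzalez's sequence. Our algorithm borrows their idea of searching for the right prefix. In Euclidean space, better factors are known with a runtime exponential in $k$ (Bhore et al., 2025; Lin et al., 2026). Our algorithm places no restriction on $k$.

The closest lower bounds are those of (Chuzhoy et al., 2005) and (Thejaswi, 2026). The former prove hardness of $3-\epsilon$ when some points are forbidden as centers. The latter extends this to positive quotas, both for two groups and for one center per group. Both choose the groups adversarially. Section 4 follows the two-layer design of (Chuzhoy et al., 2005). Its second layer uses the long code (Bellare et al., 1998) and list decoding in the manner of hardness proofs for hypergraph vertex cover (Dinur et al., 2005). We give a full proof because we need linear size, bounded degree, and tolerance to a few forbidden centers.

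Hardness under random deletions was studied in (Reichman & Shinkar, 2015), and we use the same device of replacing vertices by clouds. Lemma 5.2 is a first-moment relative of the load thresholds for cuckoo hashing (Frieze & Melsted, 2012). Breaking an instance into small components and solving them exhaustively goes back to (Beck, 1991); see also (Barenboim et al., 2016). We know of no earlier approximation bounds specific to random groups.

## 4. A Gap Problem with Few Forbidden Centers

We use two standard consequences of the PCP theorem. Each is a polynomial-time reduction from SAT.

**Fact A** (Feige, 1998). For some rational $\gamma\in(0,1)$, one can produce a 3-CNF formula with three distinct variables per clause and five occurrences per variable, with the following property. If the input is satisfiable, so is the formula. Otherwise every assignment falsifies at least a $\gamma$ fraction of the clauses.

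**Fact B** (Raz, 1998, applied to Fact A). For every $\zeta>0$, one can produce a simple biregular bipartite graph $(U,V,E)$ with maps $\pi_e:\Sigma\to\Sigma'$ for $e\in E$. The degrees and alphabets depend only on $\zeta$. An assignment $a$ satisfies the edge $uv$ if $\pi_{uv}(a_u)=a_v$. If the input is satisfiable, some assignment satisfies all edges. Otherwise none satisfies more than a $\zeta$ fraction.

**Lemma 4.1.** *There are constants $\delta\in(0,1)$, $\Delta$ and $\Gamma$, and a polynomial-time reduction from SAT, as follows. The reduction outputs an integer $K$, which can be made larger than any given constant, and a graph $H$ on $A\sqcup B$ with maximum degree at most $\Delta$ and at most $\Gamma K$ vertices.*

1. *If the input is satisfiable, some $O\subseteq A$ with $|O|=K$ dominates $H$.*
2. *Otherwise, for every $X$ with $|X|\le K$ and $|X\cap B|\le\delta K$, some vertex is at distance at least 3 from $X$.*

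*Proof.* Set $\beta=\gamma/32$, $q=\lceil1/\beta\rceil$ and $L=q\ln(1/\beta)$. Apply Fact A, and apply Fact B with $\zeta<\beta^2/L^2$.

Suppose the formula has $\nu$ variables. Call its variables and clauses *items*, so that there are $J=8\nu/3$ items. A literal *covers* its variable and the clauses that contain it.

For $u\in U$, the *block* of $u$ consists of the $b=q^{|\Sigma|+1}$ triples $(u,g,i)$ with $g:\Sigma\to[q]$ and $i\in[q]$. For $a\in\Sigma$, define the *word*
$$w(u,a)=\{(u,g,g(a)) : g:\Sigma\to[q]\},$$
which has size $b/q$. Both facts are preserved by taking disjoint copies, so we may assume that $J=b|U|$ and that $J$ is large. Identify the items with the triples by any bijection.

A *wedge* is an ordered pair of edges $(uv,u'v)$, possibly equal. A pair $(a,a')$ *agrees* on it if $\pi_{uv}(a)=\pi_{u'v}(a')$.

The set $A$ consists of the literals and the items. Each literal is adjacent to its negation and to the items it covers. The set $B$ consists of *tests*. For every wedge, consider each nonempty subset $Y$ of the union of the blocks of $u$ and $u'$ that meets $w(u,a)\cup w(u',a')$ for every agreeing pair $(a,a')$. For each such $Y$, add a test whose neighborhood is $Y$.

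Put $K=\nu+J/q$ and $\delta=\beta/(2b)$. Then $3J/8\le K\le J$. Every $u$ lies in a bounded number of wedges, which gives the bounds on degree and size.

*Satisfiable case.* The true literals dominate all literals and items. If $a$ satisfies every edge, the words $w(u,a_u)$ dominate all tests. Together these are $K$ vertices of $A$.

*Unsatisfiable case.* A set of literals covering all items contains a truth assignment. That assignment falsifies at least $5\gamma\nu/3$ clauses, and each further literal covers at most five of them. Such a set therefore has size at least $\nu+\gamma\nu/3=\nu+4\beta J$.

Suppose $X$ contradicts the second claim, and let $W$ be the set of items outside $N[X]$. Take the literals in $X$, and add one covering literal for each item that is in $X$, adjacent to a test in $X$, or in $W$. This covers all items with at most
$$K+2b\delta K+|W|\le\nu+2\beta J+|W|$$
literals. Hence $|W|\ge2\beta J$. Call $u$ *heavy* if $W$ contains at least a $\beta$ fraction of its block. At least a $\beta$ fraction of $U$ is heavy.

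For heavy $u$, let $\Lambda_u=\{a:w(u,a)\cap W=\emptyset\}$. The fraction of the block lying outside all the words $w(u,a)$ with $a\in\Lambda_u$ is $(1-1/q)^{|\Lambda_u|}$. This fraction is at least $\beta$, so $|\Lambda_u|\le L$.

Consider a wedge with $u$ and $u'$ heavy, and let $Y\neq\emptyset$ be the part of $W$ in their blocks. A test with neighborhood $Y$ would be at distance at least 3 from $X$, so there is no such test. Thus some pair in $\Lambda_u\times\Lambda_{u'}$ agrees on the wedge. In particular, the lists are nonempty.

Assign to each heavy $u$ an independent uniform element of $\Lambda_u$, and assign the rest of $U$ arbitrarily. The values on a wedge with heavy ends agree with probability at least $1/L^2$. By biregularity and convexity, at least a $\beta^2$ fraction of wedges have heavy ends.

Finally, assign to each $v\in V$ the projection of the value of a uniformly random neighbor. The expected fraction of satisfied edges equals the expected fraction of agreeing wedges. This is at least $\beta^2/L^2>\zeta$, a contradiction. □

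## 5. The Factor-3 Lower Bound for Random Groups

### 5.1. An Overview: From Graphs to Metrics

We would like the vertices of $A$ to be available as centers and the tests to be unavailable, but we cannot choose any labels. The first goal is met by making many copies of each vertex of $A$. For the second, we add distant points that use up the quotas which the tests would need.

Given $H$ and parameters $\mu,\ell,s$, build a graph on a point set $S$ as follows.

- Replace each vertex of $A$ by a clique of $\mu$ points, called a *cloud*, and keep each test as a single point.
- Join two points whenever their vertices are adjacent in $H$.
- Add $\ell$ isolated cliques of $s$ points each, called *islands*.

Let $d$ be the graph distance truncated at 3, and let $k=K+\ell$.

The kissing number of this metric is at most $\kappa_0=\max\{\Delta^2+1,10\}$. Indeed, only radii $1\le R<3$ matter. A ball of such a radius meets at most $\Delta^2+1$ clouds, tests or islands, and each of these has diameter at most 1.

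Call $C\subseteq S$ a *witness* if it has $k$ points, has cost less than 3, and contains at most $\delta K$ tests.

**Lemma 5.1.** *(a) If a witness exists, the SAT input is satisfiable.*

*(b) Suppose that the input is satisfiable, that every cloud contains every label, and that one point can be chosen from each island without exceeding a quota. Then the instance is feasible and $r^*\le1$.*

*Proof.* A set of cost less than 3 meets every island. The remaining points of a witness therefore project to at most $K$ vertices of $H$, and every vertex of $H$ is within distance 2 of them. Lemma 4.1 gives (a).

For (b), choose the island points. Fill the remaining $K$ places with one point of the required label from each cloud of $O$. □

Witnesses can be recognized in polynomial time. Suppose a polynomial-time algorithm outputs a witness with probability bounded away from zero whenever the input is satisfiable. By drawing the labels ourselves and checking the output, we obtain NP = RP. Both theorems below are proved this way. Asymptotics in this section are for $K\to\infty$.

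### 5.2. One Center per Group

Let $\rho_f=1/m$ and $k_f=1$ for every $f$. We need the islands to use up almost every label that appears on them, while still admitting distinct labels. Take $s=10\lceil\log_2K\rceil$, let $m$ be an integer within 1 of $(1-\delta/2)Ke^s$, and put $\ell=m-K$ and $\mu=m^2$. These numbers are polynomial in $K$.

Call a label *present* if it occurs on an island. Let $z$ be the number of labels that are not present.

**Lemma 5.2.** *With high probability, $(1-\delta)K\le z\le K$, every test has a present label, and one point can be chosen from each island so that their labels are distinct.*

*Proof.* A given label is absent with probability $(1-1/m)^{s\ell}=(1+o(1))e^{-s}$. Thus $\mathbb E z=(1-\delta/2+o(1))K$. Since $1-2/m\le(1-1/m)^2$, two absence events are negatively correlated, and so $\operatorname{Var}z\le\mathbb Ez$. Chebyshev's inequality gives the first claim. The expected number of tests with an absent label is $O(Ke^{-s})=o(1)$, which gives the second.

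For the third, join each island to its labels. By Hall's theorem, it suffices to rule out a set $I$ of islands with $j=|N(I)|<|I|$. We may assume $z\le K$.

*Case $j\le4m/5$.* Some $j+1$ islands have all their labels in a set of size $j$. The probability that this happens for some such $j$ is at most
$$\sum_{1\le j\le4m/5}\binom mj\binom m{j+1}\Big(\frac jm\Big)^{s(j+1)}\le\sum_{j\ge1}\Big(e^2(4/5)^{s-2}\Big)^{j+1}=o(1).$$

*Case $j>4m/5$.* Let $Y_0$ be the set of present labels outside $N(I)$. Then $|Y_0|<m/5$ and
$$|Y_0|=m-z-j\ge\ell-j>\ell-|I|\ge|N(Y_0)|.$$
Choose a minimal $Y\subseteq Y_0$ with $|N(Y)|<|Y|$, and write $y=|Y|$. Its labels are present, so $y\ge2$. By minimality, $|N(Y)|=y-1$ and every island in $N(Y)$ has at least two labels in $Y$. The other $\ell-y+1\ge3m/4$ islands have none. For a given $y$, such a set exists with probability at most
$$\binom my\binom m{y-1}\Big(\frac{sy}m\Big)^{2(y-1)}e^{-3sy/4}\le m\big(2e^2s^2e^{-3s/4}\big)^y.$$
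Here we used $\binom my\le(em/y)^y$ and $\binom m{y-1}\le(2em/y)^{y-1}$. The sum over $y\ge2$ is $O(ms^4e^{-3s/2})=O(Ks^4e^{-s/2})=o(1)$. □

This yields the lower bound for the labeling rule and quotas used in Section 6.1 of (Jones et al., 2020).

**Theorem 5.3.** *Fix $\epsilon,p>0$. Suppose that the labels are uniform on $[m]$, with $m$ part of the input, and that every quota is 1. Unless NP = RP, no randomized polynomial-time algorithm achieves factor $3-\epsilon$ with probability $p$. This holds for metrics with nonzero distances in $\{1,2,3\}$ and kissing number at most $\kappa_0$.*

*Proof.* Let the SAT input be satisfiable. Some cloud misses a label with probability at most $\Gamma Kme^{-m}=o(1)$. By Lemmas 5.1 and 5.2, with probability at least $p-o(1)$ the conclusions of Lemma 5.2 hold and the algorithm returns a fair set $C$ of cost less than 3.

This set uses at least $\ell$ present labels on the islands. Only $m-z\le\ell+\delta K$ labels are present, and every test has one of them. Hence $C$ contains at most $\delta K$ tests and is a witness. □

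### 5.3. A Fixed Number of Groups

When $m$ is fixed, a constant fraction of the tests falls into each group. It is enough that one group be small, because Lemma 4.1 tolerates $\delta K$ tests. Let $\rho_0=\delta/(4\Gamma)$.

**Theorem 5.4.** *Fix $\epsilon,p>0$ and positive rational probabilities $\rho_1,\dots,\rho_m$ with sum 1 and $\rho_1\le\rho_0$. Unless NP = RP, the following hold for randomized polynomial-time algorithms on metrics of kissing number at most $\kappa_0$.*

1. *With quotas $(k-m+1,1,\dots,1)$, no algorithm achieves factor $3-\epsilon$ with probability $p$.*
2. *There is $c>0$, depending only on $\rho_1,\dots,\rho_m$, such that with quotas $k_f=\rho_fk$ no algorithm achieves factor $3-\epsilon$ with probability $1-c$. This remains true if its $k$ centers may include up to $k_f+c\sqrt k$ points from each group $f$, with $r^*$ still defined by the exact quotas.*

*Proof.* Let the input be satisfiable, and take $\mu=K$. With high probability every cloud contains every label. The number of tests in group 1 is binomial with mean at most $\delta K/4$, so with high probability it is at most $\delta K/2$. Assume both events.

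For the first claim, use no islands. Then $r^*\le1$, and every fair set contains at most $\delta K/2+m-1\le\delta K$ tests. The algorithm therefore outputs a witness with probability at least $p-o(1)$.

For the second, let $t$ be a common denominator of the $\rho_f$. Take $k=tK^2$, $\ell=k-K$ and $s=1$. Let $X_f$ be the number of islands labeled $f$, and let $\mathcal E$ be the event
$$0\le k_f-X_f\le\frac{\delta K}{4m}\qquad\text{for all }f\ge2.$$
By the central limit theorem, $((k_f-X_f)/K)_{f\ge2}$ converges in distribution to a Gaussian vector. Its covariance is nonsingular because all the $\rho_f$, including $\rho_1$, are positive. Thus $\Pr[\mathcal E]$ tends to some $p_0>0$. Set $c=\min\{p_0/2,\ \delta/(4m\sqrt t)\}$.

On $\mathcal E$ we have $k_1-X_1=K-\sum_{f\ge2}(k_f-X_f)\ge0$, so $r^*\le1$ by Lemma 5.1. A successful output then contains every island. From each group $f\ge2$ it can contain at most
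$$k_f+c\sqrt k-X_f\le\frac{\delta K}{2m}$$
tests. It is therefore a witness, and this happens with probability at least $p_0/2-o(1)$. □

The theorem covers $m\ge1/\rho_0$ equally likely groups. It also covers two groups of which one is a small minority.

The order $\sqrt k$ cannot be raised. Gonzalez's algorithm ignores the labels and returns $k$ centers of cost at most $2r^*$. By Hoeffding's inequality, they exceed some proportional quota by more than $\lambda\sqrt k$ with probability at most $me^{-2\lambda^2}$.

## 6. The 2-Approximation Algorithm for Two Equally Likely Groups

### 6.1. An Overview: Approximation Analysis

Now let $m=2$. Let $a_1,\dots,a_n$ be Gonzalez's sequence, in which each point is farthest from its predecessors. The first point and all ties are chosen without reference to the labels. Write $A_\tau=\{a_1,\dots,a_\tau\}$, and let $G_r$ be the graph joining distinct points at distance at most $2r$.

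Algorithm 1 keeps a prefix of the sequence and extends it using only one group, which we call *red*. The other group is *blue*. It then covers the remaining points by exhaustive search.

---

**Algorithm 1** The 2-approximation for two groups

**Input:** a feasible instance with two groups, and parameters $D,T$ for Algorithm 2

**Output:** a fair set of cost at most $2r^*$

For each distance $r$ in increasing order, starting from 0, each $\tau\in\{0,\dots,k\}$ with $A_\tau$ independent in $G_r$, and each choice of the red group:

1. Run Algorithm 2 on $G_r-N[A_\tau]$ to obtain an independent set of red points. Let $P$ be its union with $A_\tau$.
2. Look for sets $C_Y\subseteq S$, one for each component $Y$ of $G_r-N[P]$, such that $C_Y$ dominates $Y$ in $G_r$ and
$$|P\cap S_f|+\sum_Y|C_Y\cap S_f|\le k_f\qquad(f=1,2).$$
3. If they exist, extend $P\cup\bigcup_YC_Y$ arbitrarily to a fair set and return it.

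---

**Lemma 6.1.** *For $r=r^*$, there are a choice of $\tau$ and a choice of the red group for which step 2 succeeds, whichever independent red set Algorithm 2 returns.*

*Proof.* Partition $S$ into the $k$ clusters of an optimal solution. Each cluster is a clique of $G_r$ and contains its own center. Let $y_f$ be the number of clusters lying entirely in group $f$, so that $y_f\le k_f$. Call the other clusters *mixed*.

Let $A_h$ be the longest independent prefix. Then $h\le k$. Moreover $A_h$ dominates $G_r$, since otherwise $a_{h+1}$ would be farther than $2r$ from it.

Let $x_f(\tau)$ count the points of $A_\tau\cap S_f$ in mixed clusters. It starts at zero and grows in steps of at most one. If $y_f+x_f(h)<k_f$ for both groups, take $\tau=h$. Then $P=A_h$ respects the quotas and no component remains.

Otherwise take the first $\tau$ at which $y_f+x_f(\tau)=k_f$ for some $f$, and call that group blue. Call a cluster *reserved* if it is entirely blue, or if it is mixed and contains a blue point of $A_\tau$. Exactly $k_{\rm blue}$ clusters are reserved.

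A cluster that meets $S\setminus N[P]$ contains no point of $P$, and it meets only one component $Y$. From each such cluster put one point into the corresponding $C_Y$, choosing a red point unless the cluster is entirely blue. Then $C_Y$ dominates $Y$.

Together with $P$, we have chosen at most one point per cluster. The blue points lie in reserved clusters. The red points lie in the other $k-k_{\rm blue}=k_{\rm red}$ clusters. Both inequalities in step 2 follow. □

Thus Algorithm 1 stops at some $r\le r^*$ and is a 2-approximation for every labeling. Randomness is needed only for the runtime.

Step 2 is a dynamic program. For each component $Y$, add centers one at a time and tabulate which subsets of $Y$ can be dominated using $i$ red and $j$ blue points. Then combine the components in a table indexed by the two totals. If every component has at most $M$ vertices, this takes time $2^Mn^{O(1)}$.

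### 6.2. The Details: Runtime Analysis

We must choose the red independent set so that only small components survive. A natural rule is to inspect the neighbors of an undominated blue vertex until a red one appears. When there are many neighbors, this uncovers about one new blue vertex on average, so the process is critical.

Algorithm 2 gains a small advantage in one of three ways. A blue vertex with few neighbors may run out of them. A red vertex in a triangle may dominate two blue vertices at once. If neither applies, the algorithm makes a weak random search for a red neighbor, which reveals very little when it fails.

Fix integers $D\ge1$ and $T\ge0$. For $0\le h\le T$, define
$$\theta=\frac{3^{-D}}{16},\qquad\eta=\theta\Big(1+\frac4D\Big)^{-T},\qquad\theta_h=\eta\Big(1+\frac4D\Big)^h,\qquad\sigma_h=\frac{4\theta_h}D.$$
Thus $\eta\le\theta_h\le\theta\le1/48$. Let $p_0=1/2$ and $p_{h+1}=(p_h-\sigma_h)/(1-\sigma_h)$ for $h<T$. Since $p_{h+1}\ge p_h-\sigma_h$ and $\theta_{h+1}=\theta_h+\sigma_h$, induction gives
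$$p_h\ge\tfrac12-\theta_h>\sigma_h.$$

The algorithm maintains the set $Z$ of undominated vertices. Each vertex of $Z$ is either *fresh* or *exposed*, and a fresh vertex $v$ has a counter $h(v)$. An exposed vertex of $Z$ is *active* if it has a fresh neighbor. To *pick* $v$ means to add it to the output and delete $N[v]$ from $Z$. There are two operations on a fresh vertex $v$.

- **Reveal.** If $v$ is red, the operation succeeds and $v$ is picked. Otherwise $v$ becomes exposed.
- **Probe.** Toss a coin with heads probability $\sigma_{h(v)}/p_{h(v)}$. If it shows heads and $v$ is red, the operation succeeds and $v$ is picked. Otherwise $h(v)$ increases by one.

The *transcript* records only the operations and whether they succeeded. Every choice below is made by a fixed rule from the graph and the transcript.

---

**Algorithm 2** Leaving only small components undominated

**Input:** a graph $G$ with red and blue vertices, and integers $D,T$

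**Output:** an independent set of red vertices

Start with $Z=V(G)$, all vertices fresh, and all counters zero. While a fresh vertex exists, perform one step as follows.

- If no vertex is active, begin a new *epoch* by revealing a fresh vertex.
- Otherwise take an active vertex $u$.
  - **(a)** If $u$ has at most $D$ fresh neighbors, reveal one.
  - **(b)** Otherwise choose $D+1$ of them. If two of these, $v$ and $v'$, are adjacent, reveal $v$. If that fails, reveal $v'$.
  - **(c)** If no two are adjacent and one has counter $T$, *abort* the loop. If no two are adjacent and all counters are below $T$, let $v_0$ have the smallest counter. Probe the other $D$ in turn, stopping at the first success. If all fail, reveal $v_0$.

Return the picked vertices.

---

Every completed step reduces the number of fresh vertices, so there are at most $|V(G)|$ steps.

**Lemma 6.2.** *Let $G$ have at most $n$ vertices, colored by independent fair coins. Suppose either that $T=\lceil48\ln n\rceil$, or that no neighborhood in $G$ contains $D+1$ pairwise nonadjacent vertices. With probability at least $1-3n^{-5}$, every component of the final graph $G[Z]$ has $O(\eta^{-2}\log n)$ vertices.*

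*Proof.* Each outcome depends on the color of one vertex and on a new coin. Given the transcript, the colors therefore remain independent. By Bayes' rule, a fresh vertex $v$ is red with probability $p_{h(v)}$. A probe thus succeeds with probability $\sigma_{h(v)}$, and a reveal fails with probability at most $1/2+\theta_{h(v)}$.

*The potential.* Put $\omega_j=1-3^{-j}$ for $0\le j\le D$, and $\omega_j=1$ for $j>D$. An exposed vertex of $Z$ with $j$ fresh neighbors has weight $\omega_j$. Let $\Phi$ be the total weight. The weight of an exposed vertex never increases, and $\Phi=0$ exactly when no vertex is active.

We claim that in every completed step of type (a), (b) or (c), the change in $\Phi$ is at most a random variable $\xi\in[-1,2]$ whose mean, given the past, is at most $-\eta$.

In (a), let $u$ have $j$ fresh neighbors. Success deletes $u$, so take $\xi=-\omega_j$. On failure take $\xi=1+\omega_{j-1}-\omega_j$. The mean is at most
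$$-\omega_j+(\tfrac12+\theta)(1+\omega_{j-1})\le-\tfrac12\,3^{-j}+2\theta\le-\theta.$$

In (b), a success deletes $u$, and it also deletes $v$ if $v$ has just been exposed. Take $\xi=-1$ in that case, and $\xi=2$ if both reveals fail. The mean is at most $-1+3(1/2+\theta)^2\le-\theta$.

In (c), take $\xi=-1$ if an operation succeeds, since $u$ is then deleted, and $\xi=1$ otherwise. Write $h=h(v_0)$. Since $\sigma_h$ increases with $h$, all operations fail with probability at most
$$(1-\sigma_h)^D(\tfrac12+\theta_h)\le e^{-4\theta_h}\cdot\tfrac12e^{2\theta_h}\le\tfrac12(1-\eta).\tag{1}$$
The mean is again at most $-\eta$, which proves the claim.

*Epochs are short.* After the opening reveal of an epoch we have $\Phi\le1$, and the epoch ends when $\Phi=0$. Let $M=\lceil108\eta^{-2}\ln n\rceil$. If the epoch has more than $M$ further steps, the first $M$ variables $\xi$ sum to more than $-1$. Extend the sequence by the constant $-\eta$ if the epoch ends or aborts earlier. By the Azuma–Hoeffding inequality, the event has probability at most
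$$\exp\Big(-\frac{2(\eta M-1)^2}{9M}\Big)\le e^{-\eta^2M/18}\le n^{-6}.$$
There are at most $n$ epochs. Except with probability $n^{-5}$, each of them exposes at most $2M+1$ vertices.

*Aborting is unlikely.* Under the second hypothesis, (c) never occurs. Under the first, fix a vertex $v$. Consider the steps of type (c) that begin with $v$ a fresh neighbor of the active vertex $u$. If the algorithm aborts because of $v$, at least $T$ such steps have been completed and $v$ is still in $Z$.

By (1), each of these steps succeeds with conditional probability at least $1/2$. The probability that $T$ of them occur with fewer than $T/4$ successes among the first $T$ is thus at most $e^{-T/8}$.

Each success deletes a different exposed neighbor of $v$. So if there are at least $T/4$ successes, then $v$ has survived at least $T/4$ reveals of its neighbors. Each such reveal deletes $v$ with conditional probability at least $0.4$, so this has probability at most $0.6^{T/4}\le e^{-T/8}$. Summing over $v$, the algorithm aborts with probability at most $2n^{-5}$.

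*Components.* If there is no abort, every vertex of the final $Z$ is exposed. Two such vertices from different epochs cannot be adjacent, since the later one would have kept the earlier one active. Every component therefore lies within one epoch and has at most $2M+1$ vertices. □

**Theorem 6.3.** *For two groups, Algorithm 1 returns a fair set of cost at most $2r^*$ on every feasible instance. Suppose the labels are independent fair coins. The quotas may be chosen after the labels are seen. With probability $1-O(n^{-2})$, the runtime is*

1. *$n^{O(9^\kappa)}$ if the kissing number is at most $\kappa$, using $D=\kappa$ and $T=0$;*
2. *$\exp\big(2^{O(\sqrt{\log n})}\big)$ in any metric, using $D=\lceil\sqrt{\ln n}\,\rceil$ and $T=\lceil48\ln n\rceil$.*

*Proof.* Lemma 6.1 gives the approximation guarantee. There are $O(n^3)$ possible choices of $r$, $\tau\le n$ and the red group. The graphs $G_r-N[A_\tau]$ depend on neither the labels nor the quotas, so we may apply Lemma 6.2 to all of them and take a union bound.

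In the first case, an independent set in a neighborhood of $G_r$ has at most $\kappa$ points, and $\eta^{-2}=O(9^\kappa)$. In the second, $\eta^{-1}\le16\cdot3^De^{4T/D}=2^{O(\sqrt{\log n})}$. The dynamic program for step 2 gives the stated bounds. □

**Corollary 6.4.** *Assume NP ≠ RP and fix $\kappa\ge\kappa_0$. Consider metrics of kissing number at most $\kappa$, with $m$ equally likely groups and equal quotas. The least constant factor achievable in polynomial time with high probability is 2 when $m=2$, and is 3 for every fixed $m\ge1/\rho_0$.*

*Proof.* For large $m$, combine Theorem 5.4 with (Jones et al., 2020). For $m=2$, run Algorithm 1 and stop it if it exceeds the first time bound of Theorem 6.3.

The matching lower bound for $m=2$ adapts the reduction of (Hsu & Nemhauser, 1979). Dominating set is NP-hard in graphs of maximum degree 3 (Garey & Johnson, 1979). We may assume that the budget $k$ is even, by adding an isolated vertex and increasing $k$ if necessary. Replace every vertex by a cloud whose size is the number of vertices, and truncate distances at 3. The kissing number is at most 10.

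With high probability every cloud has both labels. In that case a dominating set of size $k$ gives $r^*\le1$. Conversely, any $k$ centers of cost less than 2 project to a dominating set of size at most $k$. □

## 7. Conclusion

The factor 3 of (Jones et al., 2020) remains optimal, unless NP = RP, even when the groups have no relation to the geometry. This holds for one center per group, and for proportional quotas whenever some group is sufficiently rare. For two equally likely groups the factor drops to 2, in polynomial time when the kissing number is bounded.

Several questions remain. The constant $\rho_0$ is very small and we have not tried to optimize it, so the case of three equally likely groups is open. Our hard instances are graph metrics, and we make no hardness claim for Euclidean data. Finally, for two equally likely groups in arbitrary metrics we have not obtained a polynomial runtime. However, Theorem 6.3 shows that a reduction like those of Section 5 for this case would place SAT in randomized time $2^{n^{o(1)}}$.
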